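# Sharp Thresholds for Change Point Detection and Node Clustering in Time Series of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noisy measurements are collected over time at the nodes of a graph. Between change points, their means are constant in time and on connected clusters of nodes. Xu and Lee proved that a minimum description length criterion recovers the change points and the clusters when the graph, the time horizon and the signal are fixed and the number of replicates diverges. This paper gives a finite-sample theorem in which all of these quantities may vary, together with lower bounds that match its leading constants on every graph without isolated nodes. With $p$ nodes, matching number $\nu$ and $K$ long time segments, the critical signal-to-noise ratios are $\max\{8\log(pK),16\log(\nu K)\}$ in space and $8\log K$ in time. One estimator attains both in nearly linear time, without knowing the noise level, the jump sizes, or the numbers of segments and clusters. We also show that the criterion of Xu and Lee can require exponentially many observations per node where logarithmically many suffice.**

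***Index Terms*—exact recovery, graph signals, matching number, minimax threshold, minimum description length, multiple change points**

## I. Introduction

Imagine a water utility that records the pressure at the junctions of its pipe network. Junctions in the same supply zone share a pressure level, and the zones and levels are reset from time to time. An analyst wants the dates of the resets and the zones in force between them. There may be thousands of junctions and hundreds of resets, but only one reading per junction per day. How strong must the signal be for all dates and all zones to be found without error?

We use the model of Xu and Lee [1]. Let $G$ be a graph with $p$ nodes and a nonempty edge set $E$. Its matching number $\nu$ is the largest number of pairwise disjoint edges. We observe independent variables
$$x_{t,i,j}\sim\mathcal N(\beta_{t,i},\sigma^2),\qquad 1\le t\le T,\quad 1\le i\le p,\quad 1\le j\le n_{t,i},$$
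and write $n=\min_{t,i}n_{t,i}\ge1$.

The change points $t_1<\dots<t_M$ are the times at which the vector $\beta_t$ differs from $\beta_{t-1}$. With $t_0=1$ and $t_{M+1}=T+1$, they define $K=M+1$ segments. Segment $m$ has length $L_m=t_m-t_{m-1}$ and mean vector $\mu_m$. Its clusters are the connected components left after deleting the edges across which $\mu_m$ differs. Let $d_m$ be their number. *Exact recovery* means finding all change points and the clusters of every segment.

Two signal-to-noise ratios govern the problem. Let $\kappa_m$ be the smallest nonzero absolute difference of $\mu_m$ across an edge, with $\kappa_m=\infty$ if there is none. The spatial ratio of segment $m$ and the temporal ratio of change point $m$ are
$$a_m=\frac{nL_m\kappa_m^2}{\sigma^2},\qquad b_m=\frac{D_m^2}{D_m+d_m/L_m+d_{m+1}/L_{m+1}},\tag{1}$$
where $D_m=n\|\mu_{m+1}-\mu_m\|^2/\sigma^2$. We also put $\ell_m=\min(L_m,L_{m+1})$.

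Theorem 1 of [1] states that a minimum description length (MDL) estimator is strongly consistent if $G$, $T$ and $\beta$ are fixed and all $n_{t,i}$ diverge at a common linear rate. It gives no sample size, and it concerns a global minimizer that the algorithm of [1] only approximates. We show that, for many long segments, exact recovery becomes possible precisely at
$$\min_m a_m\approx\max\{8\log(pK),\,16\log(\nu K)\},\qquad \min_m b_m\approx 8\log K.\tag{2}$$
The upper bound holds in finite samples, allows $n=1$, and is attained by a fast algorithm. It implies strong consistency in the setting of [1]. A new estimator is needed, because the MDL criterion of [1] can fail on large grids at every signal strength.

Several lines of work are related. Joint consistency is proved in [2] for a Poisson model with fixed numbers of locations and change points. Sufficient conditions for recovering breaks and latent groups in panel regressions are given in [3], [4]. For a single graph signal, [5] studies exact recovery by the edge lasso, [6] studies denoising, and [7] studies approximate recovery of the partition. The elementary method for exact recovery thresholds the differences across edges. A union bound shows that it succeeds above $16\log|E|$ when $K=1$. On a complete bipartite graph with about $\sqrt p$ nodes on one side this is $24\log p$, whereas (2) gives $8\log p$. We are not aware of an earlier sharp threshold that holds for every graph, even when $K=1$.

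On the temporal side, the form of $b_m$ comes from Ndaoud's work on Gaussian mixtures [8]. The closest result is by Kaddouri and Ndaoud [9], who obtain the counterpart of $8\log K$ for a hidden Markov chain alternating between two vectors $\pm\theta$. Reale, Price and Robertson [10] find sharp error exponents for dating one sparse break. Our temporal lower bound uses a reduction to classification, as do [8] and [10]. In our problem each change has its own direction, which lies in a subspace determined by unknown clusters, and those clusters must be learned from unknown segments. We borrow projection with sample splitting from [11], and the selection of shortest significant windows from [12], [13]. Condition (C3) below is of the type studied in [13], [14].

## II. Methodology

Section II-A gives a clustering rule for one noisy graph signal. Section II-B uses it to handle change points. All logarithms are natural, $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.

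### A. Homogeneous Case

The input is a positive integer $\tau$ and a vector $y\in\mathbb R^p$. One should think of $y$ as a signal $\theta$ with jumps larger than $2\tau$, plus noise of variance at most one. Let $U$ be the set of endpoints of a greedy maximal matching. Every edge meets $U$, and $|U|\le2\nu$.

If $\theta_u$ were known, we would join $u$ to its neighbors $v$ with $|y_v-\theta_u|<\tau$. It therefore suffices to find a good level for each $u\in U$. The obvious choice $y_u$ is too noisy, so we also use the pattern of the neighboring values.

Fix $u\in U$, let $\mathcal V(u)$ be its set of neighbors, and put $h=2\sqrt\tau$. Call an integer $w$ *empty* if $|y_v-w|>h$ for all $v\in\mathcal V(u)$. For an integer $x$, define
$$A(x)=\{v\in\mathcal V(u):|y_v-x|<\tau\},$$
$$Q(x)=\begin{cases}\sum_{v\in A(x)}(y_v-x)^2,&|A(x)|\le\tau,\\ h^2,&|A(x)|>\tau,\end{cases}$$
$$A^\circ(x)=\{v\in A(x):(y_v-x)^2\le Q(x)\}.$$
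Note that $A^\circ(x)=A(x)$ when $|A(x)|\le\tau$. Let $R(x)$ be the largest of $0$ and the numbers
$$(2\tau-|y_v-x|)^2-(2\tau-|w-x|)^2,$$
where $v\in\mathcal V(u)$, $w$ is an empty integer on the same side of $x$ as $y_v$, and $\tau<|y_v-x|<|w-x|\le3\tau$.

The idea behind $R$ is as follows. A neighbor from another cluster has mean at least $2\tau$ away. An observed value much closer than that is plausible only as the extreme of many such neighbors, and many neighbors would leave no empty place behind it.

Call $x$ *admissible* if

1. $x-\tau$ and $x+\tau$ are empty;
2. $(y_u-x)^2+Q(x)+R(x)<\tau^2/2$;
3. either $|A(x)|\le\tau$ or $|A^\circ(x)|>|A(x)|/2$.

**Algorithm 1.** For each $u\in U$ that has an admissible integer, take the smallest such $x$ and keep the edges from $u$ to $A(x)$. Return the connected components formed by the kept edges.

### B. Heterogeneous Case

The procedure takes an error level $\alpha\in(0,1)$, an integer $q$ and a constant $B$. Put $\eta=1/q$. For a guess $k$ of the number of segments, set
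$$\lambda_k=\log(Bk/\alpha),\qquad X_k=\max\{2(\lambda_k+\log p),\,4(\lambda_k+\log|U|)\},$$
and $\tau_k=\lceil\sqrt{(1+\eta)X_k}\rceil$.

Arrange the data in $N=nT$ *rounds* $Z_{(t-1)n+j}=(x_{t,i,j})_{i\le p}$, for $j\le n$. Rounds whose index is divisible by $q$ are test rounds, and the others are training rounds. Intervals of rounds are written $J=(z,z']$, with endpoints $z$ and $z'$. If both endpoints lie in $q\mathbb Z$, let $\bar Z^{\rm tr}(J)$ and $\bar Z^{\rm te}(J)$ be the averages of the $(1-\eta)|J|$ training rounds and the $\eta|J|$ test rounds in $J$. A *scale* is a number $q2^j\le N$ with $j\in\{0,1,\dots\}$.

Let $\tilde\sigma$ be the median of the numbers
$$\frac{|Z_{2j,i}-Z_{2j-1,i}|}{\sqrt2\,\Phi^{-1}(3/4)},\qquad j\le N/2,\quad i\le p.\tag{3}$$
Let $\hat\sigma$ be the smallest integer power of $1+\eta$ that is at least $(1+\eta)\tilde\sigma$.

Let $\hat{\mathcal C}(J,k)$ be the output of Algorithm 1 for $\tau=\tau_k$ and $y=\sqrt{(1-\eta)|J|}\,\bar Z^{\rm tr}(J)/\hat\sigma$. Averaging $\bar Z^{\rm tr}(J)$ within these clusters gives a vector $f(J,k)\in\mathbb R^p$. Let $g(J,J',k)$ be the unit vector along $f(J',k)-f(J,k)$, or a fixed unit vector if this difference vanishes.

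**Algorithm 2.**

1. *Screen.* Consider all scales $r$, all $z\in r\mathbb Z$, all $k\in\{1,2,4,\dots\}$ with $k\le2T$, and all $i,i'\in\{\lfloor(1+\eta)^j\rfloor:j=0,1,\dots\}$ for which $J=(z-ir,z]$ and $J'=(z+r,z+r+i'r]$ lie in $(0,N]$. Compute
$$S=\frac{\sqrt{\eta r/2}}{\hat\sigma}\Big\langle g(J,J',k),\ \bar Z^{\rm te}((z+r,z+2r])-\bar Z^{\rm te}((z-r,z])\Big\rangle.$$
Flag the window $(z-r,z+2r]$ if $S>\sqrt{2\lambda_k+8\log(N/r)}$ for some $(i,i',k)$.

2. *Select.* Go through the flagged windows in order of increasing length. Keep each one that is disjoint from those already kept. The kept windows leave gaps $\Gamma_1,\dots,\Gamma_{\hat K}$ in $(0,N]$, where $\hat K-1$ is the number kept.

3. *Cluster.* Let $\rho_m$ be the largest scale not exceeding $\eta|\Gamma_m|$. Let $J_m$ be the longest subinterval of $\Gamma_m$ with endpoints in $\rho_m\mathbb Z$. Report $\hat{\mathcal C}(J_m,\hat K)$ for segment $m$.

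4. *Date.* Let $(z_-,z_+]$ be the interval between $J_m$ and $J_{m+1}$. Put $g=g(J_m,J_{m+1},\hat K)$ and $c=\langle g,\bar Z^{\rm te}(J_m)+\bar Z^{\rm te}(J_{m+1})\rangle/2$. Report $\hat t_m=1+\hat z/n$, where $\hat z$ maximizes
$$F(z)=\sum_{z_-<s\le z}\big(c-\langle g,Z_s\rangle\big)\quad\text{over } z\in n\mathbb Z\cap[z_-,z_+].$$

If some step is undefined, return an arbitrary model.

### C. Theoretical Properties

All proofs are in the Appendix. The first result concerns Algorithm 1 and places no restriction on degrees or cluster sizes.

**Lemma 1.** *Let the $y_i\sim\mathcal N(\theta_i,\omega^2)$ be independent, with $0<\omega\le1$. Suppose that on each edge $uv$, either $\theta_u=\theta_v$ or $|\theta_u-\theta_v|\ge2\tau+1$. For a universal constant $C_0$, Algorithm 1 fails to return the clusters of $\theta$ with probability at most*
$$e^{C_0\tau^{3/2}}\big(p\,e^{-\tau^2/2}+|U|\,e^{-\tau^2/4}\big).$$

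The main result shows that unknown change points and unknown variance do not raise these leading constants.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $q$, $B$ and $C$, depending only on $\varepsilon$, with the following property. Let $\alpha\in(0,1)$, and suppose that*

- *(C1) $a_m\ge(1+\varepsilon)\max\{8\log(pK/\alpha),\,16\log(\nu K/\alpha)\}+C$ for all $m\le K$;*
- *(C2) $b_m\ge(1+\varepsilon)\,8\log(K/\alpha)+C$ for all $m\le M$;*
- *(C3) $\ell_mb_m\ge C\log\{KT/(\ell_m\alpha)\}$ for all $m\le M$;*
- *(C4) $nL_m\ge C$ for all $m\le K$, and $npT\ge C\log(2/\alpha)$.*

*Then Algorithm 2 achieves exact recovery with probability at least $1-\alpha$.*

The conclusion of [1, Theorem 1] follows for the new estimator, with no condition on the relative growth of the $n_{t,i}$.

**Corollary 1.** *Fix $G$, $T$, $\beta$ and $\sigma$, and let $n\to\infty$. Almost surely, Algorithm 2 with $\alpha=n^{-2}$ achieves exact recovery for all large $n$.*

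In the remaining statements all $n_{t,i}$ equal $n$, and $G$ has no isolated nodes. Given integers $K,L\ge1$ with $T\ge K(L+1)$, let $\Theta(a,b)$ be the set of signals with $K$ segments, all of length at least $L$, for which every $a_m\ge a$ and every $b_m\ge b$.

**Theorem 2.** *There is a universal $c_0>0$ such that, for all $a,b>0$ and every estimator, even one that knows $\sigma$,*
$$\inf_{\Theta(a,b)}P(\text{exact recovery})\le\min\Big\{\Phi\big(\tfrac{\sqrt a}{2}\big)^{pK/2},\ \Phi\big(\sqrt{a/8}\big)^{\nu K},\ \Big(1-c_0\bar\Phi\big(\tfrac{\sqrt{b+2}}2\big)\Big)^{\lfloor(K-1)/2\rfloor}\Big\}.$$
*The third bound remains valid if all segments share any one prescribed partition into connected clusters.*

Together the two theorems give the threshold (2).

**Corollary 2.** *Let $K,L\to\infty$ with $\log(T/L)=o(L\log K)$, while $G$ and $n$ vary arbitrarily. Put $a^*=\max\{8\log(pK),16\log(\nu K)\}$ and $b^*=8\log K$, and fix $\varepsilon\in(0,1)$.*

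1. *If $a\ge(1+\varepsilon)a^*$ and $b\ge(1+\varepsilon)b^*$, then Algorithm 2, run with $\alpha=1/\log K$ and the constants for $\varepsilon/2$, achieves exact recovery with probability tending to one uniformly over $\Theta(a,b)$.*
2. *If $a\le(1-\varepsilon)a^*$ or $b\le(1-\varepsilon)b^*$, then the worst-case probability of exact recovery tends to zero for every estimator.*

Thus the spatial threshold depends on the graph only through $p$ and $\nu$. To first order it is $16\log(pK)$ for paths, grids and complete graphs, and it is $8\log(pK)$ whenever $\nu^2K\le p$. If all segments have length $L$ and $d$ clusters, the condition $b_m\ge b^*$ reads
$$D_m\ge4\log K\,\Big(1+\sqrt{1+d/(L\log K)}\Big).$$
So the dimension that matters for dating is the number of clusters, although the clusters are unknown.

Condition (C3) is inactive in Corollary 2, but matters for short segments in a long series. Its term $\log(K/\alpha)$ is implied by (C2) up to a constant factor. Its other term is also necessary up to a constant.

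**Proposition 1.** *Let $T/\ell\to\infty$, and prescribe any partition into connected clusters and any lower bound on the $a_m$. Among such signals, no test can distinguish, with error probabilities tending to zero, between $M=0$ and the alternative that $M=2$, $\ell_1=\ell_2=\ell$ and $\ell\min(b_1,b_2)\ge\frac14\log(T/\ell)$.*

Finally we return to the criterion of [1, (18)]. For a candidate model with residual sum of squares $\mathrm{SSE}$, it is
$$\log(M+1)+\sum_{m\le M}\log L_m+(p+1)\sum_{m\le K}\log d_m+\frac12\sum_{m\le K}\sum_{H}\log(nL_m|H|)+\frac{npT}2\log\frac{\mathrm{SSE}}{npT},\tag{4}$$
where $H$ runs over the clusters of segment $m$.

**Proposition 2.** *Let $G$ be a square grid whose side is a multiple of four. Suppose there is no change point, the top row consists of 19 clusters, and the other nodes form one cluster. If $p\to\infty$ and $nT\le e^{p/20}$, then the probability that the true model minimizes (4) tends to zero, whatever the signal values.*

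For this signal with $\kappa_1=\sigma$, Theorem 1 needs only $nT=O(\log p)$.

## III. Computation of the Estimator

In Algorithm 1 an admissible integer lies within $\tau$ of $y_u$, and each candidate can be checked in $O(\tau|\mathcal V(u)|)$ operations. One run therefore costs $O(p+\tau^2|E|)$.

Fix $\varepsilon$ and put $\Lambda=\log(npT/\alpha)$, so that $\tau_k^2=O(\Lambda)$. Step 1 of Algorithm 2 involves $O(N)$ windows, $O(N\Lambda^2)$ pairs $(J,k)$ and $O(N\Lambda^3)$ statistics $S$. With cumulative sums, each interval average costs $O(p)$, and so does each statistic once the vectors $f(J,k)$ are stored. The other steps are no more expensive. The total is
$$O\big(nT(p+|E|)\log^3(npT/\alpha)\big)$$
arithmetic operations. Theorem 1 applies to the output of this computation, so there is no optimization error to account for.

## IV. Concluding Remarks

We have replaced a fixed-dimension consistency theorem by a finite-sample guarantee whose spatial and temporal leading constants are optimal. The spatial constant is determined by the number of nodes and the matching number.

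The result has limits. Optimality is in the minimax sense, and restricting the number or the shapes of the clusters may lower the spatial threshold. The constant in (C3) is not sharp. The constants $q$, $B$ and $C$ are large, and we make no claim about numerical performance in small samples. The proof of Lemma 1 uses the Gaussian density, so the binomial variant in [1] is not covered. Lastly, Algorithm 2 uses only $n$ measurements per node and time, and we have not determined the sharp threshold for strongly unbalanced designs.

## Appendix

We repeatedly use $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

### A. Proof of Lemma 1

By enlarging $C_0$ we may assume $\tau\ge9$. Fix $u\in U$. We show that all admissible integers give the same set $A(x)$, and that an integer giving the correct set is admissible with high probability.

*1) Uniqueness.* Let $x$ and $x'$ be admissible. We first claim that
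$$v\in A(x')\setminus A(x)\quad\Longrightarrow\quad|x-x'|>2h\ \text{ and }\ v\notin A^\circ(x').\tag{5}$$
After an integer shift and a reflection, assume $x=0<x'=s$. Requirement 2 gives $s<\sqrt2\,\tau$. Since $y_v>s-\tau>-\tau$ and $v\notin A(0)$, we have $y_v\ge\tau$. Both $\tau$ and $s+\tau$ are empty, so $\tau+h<y_v<s+\tau-h$. Hence $s>2h$.

Taking $w=s+\tau$ in the definition of $R(0)$ gives $R(0)\ge(2\tau-y_v)^2-(\tau-s)^2$. Therefore
$$y_u^2+(y_u-s)^2+R(0)+(y_v-s)^2\ge\frac{s^2}2+\frac{(2\tau-s)^2}2-(\tau-s)^2=\tau^2.$$
Adding requirement 2 at $0$ and at $s$ gives $y_u^2+(y_u-s)^2+R(0)+Q(s)<\tau^2$. Thus $(y_v-s)^2>Q(s)$, which proves (5).

By (5) and symmetry, $A^\circ(x)$ and $A^\circ(x')$ both lie in $A(x)\cap A(x')$. Suppose that $A(x')\setminus A(x)$ is nonempty. Then $|x-x'|>2h$ and $A^\circ(x')\ne A(x')$, so $|A(x')|>\tau$. By requirement 3, $A^\circ(x')$ has more than $\tau/2$ elements. Their values are within $h$ of $x'$, and hence farther than $h$ from $x$.

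If $|A(x)|\le\tau$, this gives $Q(x)>\tau h^2/2=2\tau^2$, contrary to requirement 2. If $|A(x)|>\tau$, then $A^\circ(x)$ and $A^\circ(x')$ are disjoint, and requirement 3 makes each strictly larger than the other. Both cases are impossible. By symmetry, $A(x)=A(x')$.

*2) The correct level.* Let $\mathcal E$ be the event that $\max_i|y_i-\theta_i|<\tau-h-1/2$. It does not depend on $u$, and
$$P(\mathcal E^c)\le2p\,e^{-(\tau-h-1/2)^2/2}\le p\,e^{-\tau^2/2+O(\tau^{3/2})}.\tag{6}$$
Let $x$ be an integer nearest to $\theta_u$, and shift so that $x=0$. The neighbors of $u$ split into sets $\mathcal V_0$, $\mathcal V_+$ and $\mathcal V_-$, on which $\theta_v=\theta_u$, $\theta_v\ge2\tau$ and $\theta_v\le-2\tau$, respectively. On $\mathcal E$ their values satisfy $|y_v|<\tau-h$, $y_v>\tau+h$ and $y_v<-\tau-h$, respectively. So on $\mathcal E$, requirement 1 holds and $A(0)=\mathcal V_0$.

For $v\in\mathcal V_0$ we have $P(|y_v|>h)\le2e^{-(h-1/2)^2/2}\le2e^{-\tau}$. If $j=|\mathcal V_0|>\tau$, the probability that $\mathcal E$ holds and requirement 3 fails is therefore at most
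$$2^j(2e^{-\tau})^{j/2}=(8e^{-\tau})^{j/2}\le e^{-\tau^2/4}.\tag{7}$$

*3) A bound on $R$ that does not involve the degree.* Fix an integer $w\in(\tau,3\tau]$ and let $I=[w-h,w+h]$. Set $R_w=0$ if $y_v\in I$ for some $v\in\mathcal V_+$. Otherwise let $R_w$ be the largest of $0$ and the numbers $(2\tau-y_v)^2-(2\tau-w)^2$ with $v\in\mathcal V_+$ and $y_v<w$.

Let $t>0$ and $z=2\tau-\sqrt{(2\tau-w)^2+t}$, so that $z<\min(w,2\tau)$. The event $R_w>t$ requires that some $v\in\mathcal V_+$ has $y_v<z$ and that none has $y_v\in I$. For $v\in\mathcal V_+$,
$$P(y_v<z)\le e^{-(\theta_v-z)^2/(2\omega^2)},\qquad P(y_v\in I)\ge(2\pi e)^{-1/2}e^{-(\theta_v-w)^2/(2\omega^2)}.$$
For the second bound, integrate the density over the interval of length $\omega$ that starts at $w$ and points toward $\theta_v$. On that interval $(y-\theta_v)^2\le(w-\theta_v)^2+\omega^2$.

The difference $(\theta-z)^2-(\theta-w)^2$ increases with $\theta$ and equals $t$ at $\theta=2\tau$. Hence $P(y_v<z)\le5e^{-t/2}P(y_v\in I)$. By independence,
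$$P(R_w>t)\le5e^{-t/2}\sum_{v\in\mathcal V_+}P(y_v\in I)\prod_{v'\in\mathcal V_+\setminus\{v\}}P(y_{v'}\notin I)\le5e^{-t/2}.$$
The last step holds because the sum is the probability that exactly one of these values lies in $I$.

Define $R_w$ for $w\in[-3\tau,-\tau)$ by reflection, using $\mathcal V_-$, and put $R^*=\max_wR_w$. Then $P(R^*>t)\le20\tau e^{-t/2}$, and $R(0)\le R^*$ on $\mathcal E$. Moreover, $R^*$ is independent of the values at $u$ and on $\mathcal V_0$.

*4) Requirement 2.* Let $Q^*=\sum_{v\in\mathcal V_0}y_v^2$ if $|\mathcal V_0|\le\tau$, and $Q^*=4\tau$ otherwise. Then $Q(0)=Q^*$ on $\mathcal E$. Put $\gamma=1-\tau^{-1/2}$. For $v\in\mathcal V_0\cup\{u\}$ we have $|\theta_v|\le1/2$, so
$$\mathbb Ee^{\gamma y_v^2/2}=(1-\gamma\omega^2)^{-1/2}\exp\Big\{\frac{\gamma\theta_v^2}{2(1-\gamma\omega^2)}\Big\}\le\tau^{1/4}e^{\sqrt\tau/8}.$$
Integrating the tail bound gives $\mathbb Ee^{\gamma R^*/2}\le1+20\tau^{3/2}$. At most $\tau+1$ Gaussian squares occur in $y_u^2+Q^*$. Markov's inequality thus yields
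$$P\big(y_u^2+Q^*+R^*\ge\tau^2/2\big)\le e^{-\tau^2/4+O(\tau^{3/2})}.\tag{8}$$

Sum (7) and (8) over $u\in U$ and add (6). Outside an event of the stated probability, every $u\in U$ has an admissible integer with $A(x)=\mathcal V_0$. By part 1, the algorithm chooses this set. Since $U$ meets every edge, it keeps exactly the edges with equal signal values. ∎

### B. Lemma 2 and Its Proof

In Appendixes B to D we assume (C1)–(C4) and choose the constants in the following order. First take $q=\lceil100/\varepsilon\rceil$. Next take $B\ge40000q^4$ so large that, for all $k\ge1$,
$$C_0\tau_k^{3/2}\le\frac{\eta\,\tau_k^2}{4(1+\eta)},\qquad(2\tau_k+1)^2\le4(1+\eta)^3X_k.\tag{9}$$
This is possible because $X_k\ge4\log B$. Finally take $C$ large in terms of $q$ and $B$. If $M\ge1$, the logarithm in (C3) is at least $\log2$, so we may assume that
$$\ell_mb_m\ge4q^3\Psi_m,\qquad\text{where }\Psi_m=\lambda_{2K}+\log(6qT/\ell_m).\tag{10}$$

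Until the last part of Appendix D, replace $\hat\sigma$ by a *deterministic* number in $[\sigma,(1+\eta)^3\sigma]$. Write
$$\pi_0=e^{-\lambda_K}=\frac{\alpha}{BK},\qquad s_m=n(t_m-1),\qquad\Delta_m=\frac{\sqrt n(\mu_{m+1}-\mu_m)}{\sigma}.$$
Segment $m$ consists of the rounds $I_m=(s_{m-1},s_m]$. Call an interval $J\subseteq I_m$ *long* if its endpoints lie in $q\mathbb Z$ and $|J|\ge(1-4\eta)nL_m$.

**Lemma 2.** *Let $K\le k\le2K$, and let $J\subseteq I_m$ be a deterministic long interval.*

1. *$\hat{\mathcal C}(J,k)$ is the partition of segment $m$ with probability at least $1-2\pi_0$.*
2. *If $J'\subseteq I_{m+1}$ is also deterministic and long, then $\langle g(J,J',k),\Delta_m\rangle\ge(1-7\eta)\sqrt{b_m}$ with probability at least $1-6\pi_0$.*

*Proof:* The input to Algorithm 1 has noise variance $\sigma^2/\hat\sigma^2\le1$. Its nonzero squared jumps are at least
$$(1-\eta)(1-4\eta)(1+\eta)^{-6}a_m\ge(1-11\eta)a_m.$$
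Since $k\le2K$ and $|U|\le2\nu$, the number $4X_k$ exceeds the maximum in (C1) by at most $16\log(4B)$. Hence $a_m\ge4(1+\varepsilon)X_k$ for large $C$. Also $(1+\varepsilon)(1-11\eta)\ge(1+\eta)^3$. By (9), the jumps are at least $2\tau_k+1$. Lemma 1 and (9) bound the error probability by $pe^{-X_k/2}+|U|e^{-X_k/4}\le2\pi_0$.

For part 2, let $\Pi$ and $\Pi'$ be the orthogonal projections that average over the true clusters of the two segments. Define
$$\xi=\frac{\sqrt n}\sigma\big\{\Pi'\bar Z^{\rm tr}(J')-\Pi\bar Z^{\rm tr}(J)\big\}-\Delta_m.$$
This is a centered Gaussian vector with covariance $\Sigma\preceq(1-5\eta)^{-1}(\Pi/L_m+\Pi'/L_{m+1})$. Thus
$$\operatorname{tr}\Sigma\le\frac{d_m/L_m+d_{m+1}/L_{m+1}}{1-5\eta},\qquad\|\Sigma\|\le\frac4{\ell_m}.$$

We use Gaussian concentration [15, Theorem 5.6]: a function of a standard normal vector with Lipschitz constant $l$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2l^2)}$. Since $\|\Delta_m\|^2=D_m\ge b_m$, each of the inequalities
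$$\langle\Delta_m,\xi\rangle\ge-\eta D_m,\qquad\|\Delta_m+\xi\|\le\sqrt{D_m+\operatorname{tr}\Sigma}+\eta\sqrt{D_m}$$
fails with probability at most $\exp(-\eta^2\ell_mb_m/8)$. By (10), this is at most $\pi_0$.

If both partitions are found correctly, then $g$ is the unit vector along $\Delta_m+\xi$. If the two inequalities also hold, then
$$\langle g,\Delta_m\rangle\ge\frac{(1-\eta)D_m}{(1+\eta)\sqrt{D_m+\operatorname{tr}\Sigma}}\ge(1-7\eta)\sqrt{b_m}.\qquad∎$$

### C. Lemma 3 and Its Proof

Say that a window *contains change $m$* if it contains rounds $s_m$ and $s_m+1$.

**Lemma 3.** *With probability at least $1-11\alpha/B$, Step 2 keeps exactly $M$ windows, and the $m$th from the left contains change $m$ and has length at most $\eta n\ell_m$.*

*Proof:* *1) No false flags.* Suppose a window contains no change. Given the training rounds, each of its statistics $S$ is centered normal with variance at most one. It exceeds its threshold with probability at most $e^{-\lambda_k}(r/N)^4$. There are at most $(N/r)^3$ triples $(z,i,i')$ at scale $r$. Also $\sum_rr/N\le2$ and $\sum_ke^{-\lambda_k}\le2\alpha/B$. A false flag therefore has probability at most $4\alpha/B$.

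*2) Every change is flagged.* For change $m$, let $r$ be the largest scale not exceeding $\eta n\ell_m/3$. It exists by (C4), and $r>\eta n\ell_m/6$. Put $z=r\lfloor s_m/r\rfloor$ and $W_m=(z-r,z+2r]$. This window contains change $m$ and has length at most $\eta n\ell_m$. Its first third lies in $I_m$ and its last third in $I_{m+1}$.

Choose the largest permitted $i$ and $i'$ for which $J\subseteq I_m$ and $J'\subseteq I_{m+1}$. Then
$$|J|\ge\frac{nL_m-r}{1+\eta}-r\ge(1-2\eta)nL_m,$$
and similarly for $J'$, so both are long. Let $k$ be the power of two in $[K,2K)$.

Condition on training rounds for which the inequality in Lemma 2(2) holds. Then $\hat\sigma S/\sigma$ is normal with variance one and mean
$$\sqrt{\frac{\eta r}{2n}}\,\langle g,\Delta_m\rangle\ge\frac\eta4\sqrt{\ell_mb_m}\ge5\sqrt{\Psi_m},$$
by (10) and $q\ge100$. The threshold for $\hat\sigma S/\sigma$ is at most $(1+\eta)^3\sqrt{8\Psi_m}\le3\sqrt{\Psi_m}$. Hence $W_m$ is flagged with unconditional probability at least $1-7\pi_0$. All $W_m$ are flagged with probability at least $1-7\alpha/B$.

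*3) Selection.* Assume that there is no false flag and that all $W_m$ are flagged. For $m\ne m'$ we have $|s_m-s_{m'}|\ge n\max(\ell_m,\ell_{m'})$. Thus a window that contains change $m'$ and is no longer than $W_{m'}$ is disjoint from $W_m$.

We show by induction that every kept window $W$ contains a change $m$ with $|W|\le|W_m|$. Being flagged, $W$ contains some change $m$. The windows kept earlier do not contain this change, so by the induction hypothesis they are disjoint from $W_m$. If $W_m$ were shorter than $W$, it would have been kept earlier, and $W$ would have been discarded. This proves the claim.

Each kept window therefore contains exactly one change. If change $m$ were in no kept window, then $W_m$ would be disjoint from all of them and would itself have been kept. ∎

### D. Proof of Theorem 1

*1) Clusters.* On the event of Lemma 3 we have $\hat K=K$, $\Gamma_m\subseteq I_m$ and $|\Gamma_m|\ge(1-2\eta)nL_m$. The scale $\rho_m$ exists by (C4) and lies in $(\eta nL_m/4,\eta nL_m]$. Since $|J_m|\ge|\Gamma_m|-2\rho_m$, the interval $J_m$ is long.

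This range contains at most two scales, and each has at most $4q+1$ multiples in $[s_{m-1},s_m]$. So $J_m$ belongs to a deterministic family $\mathcal J_m$ of at most $20q^2$ long intervals. By Lemma 2(1), with probability at least $1-40q^2\alpha/B$, the partition $\hat{\mathcal C}(J,K)$ is correct for all $m$ and all $J\in\mathcal J_m$.

*2) Dates.* Fix $J\in\mathcal J_m$ and $J'\in\mathcal J_{m+1}$, and run Step 4 with this deterministic pair and $\hat K=K$. Put
$$\zeta=\frac{\sqrt n}{\sigma}\Big(c-\tfrac12\langle g,\mu_m+\mu_{m+1}\rangle\Big).$$
Given the training rounds, $\zeta$ is centered normal with variance at most $1/(\eta\ell_m)$. By (10), $P(|\zeta|>\eta\sqrt{b_m})\le2\pi_0$. Together with Lemma 2(2), this shows that
$$\tfrac12\langle g,\Delta_m\rangle-|\zeta|\ge\tfrac12(1-9\eta)\sqrt{b_m}\tag{11}$$
with probability at least $1-8\pi_0$.

Condition on the rounds in $J\cup J'$, and suppose that (11) holds. The rounds between $J$ and $J'$ are independent of them. For each candidate $z=s_m\pm jn$ with $j\ge1$, the variable $\{F(z)-F(s_m)\}/(\sigma\sqrt n)$ is normal with variance $j$ and mean $j(\pm\zeta-\langle g,\Delta_m\rangle/2)$. Hence
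$$P\big(F(z)\ge F(s_m)\big)\le\exp\{-j(1-9\eta)^2b_m/8\}\le\pi_0^{\,j}.$$
Here we used (C2), $(1+\varepsilon)(1-9\eta)^2\ge1$ and $C\ge16\log B$. The sum over $j$ and the two signs is at most $4\pi_0$.

Each pair thus gives a wrong date with probability at most $12\pi_0$, and there are at most $400q^4K$ pairs. For a deterministic $\hat\sigma$, the total error probability is at most
$$(11+40q^2+4800q^4)\,\alpha/B\le\alpha/8.\tag{12}$$

*3) The noise level.* The $p\lfloor N/2\rfloor$ variables in (3) are independent. By (C4), the fraction whose two rounds lie in different segments is at most $M/\lfloor N/2\rfloor\le3/C$. Each other variable is distributed as $\sigma|\mathcal N(0,1)|/\Phi^{-1}(3/4)$, which has median $\sigma$.

So for large $C$ there is $c_1>0$, depending only on $q$, such that the expected fractions below $\sigma/(1+\eta)$ and above $(1+\eta)\sigma$ are both at most $1/2-c_1$. By Hoeffding's inequality and (C4),
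$$P\big(\tilde\sigma\notin[\sigma/(1+\eta),(1+\eta)\sigma]\big)\le2e^{-2c_1^2p\lfloor N/2\rfloor}\le\alpha/2.$$
Outside this event, $\hat\sigma$ is one of at most four deterministic numbers in $[\sigma,(1+\eta)^3\sigma]$. Applying (12) to each of them bounds the total error by $\alpha/2+4\alpha/8=\alpha$. ∎

### E. Proof of Theorem 2

We construct three priors on $\Theta(a,b)$. Each contains independent fair bits that are determined by the change points and clusters. The data split into independent parts, one for each bit, and a remainder that carries no information. The probability of finding all bits is then at most the product of the individual Bayes success probabilities. For two normal laws with identity covariance and means at distance $\delta$, this success probability is $\Phi(\delta/2)$.

For the first two priors, fix segments of length at least $L$ and put $\kappa=\sigma\sqrt{a/(nL_m)}$ in segment $m$. Adding widely separated known constants to the segments ensures $b_m\ge b$.

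*1) First bound.* Properly color a spanning forest of $G$ with two colors. Give the nodes of the smaller color class distinct multiples of $3\kappa$. Each of the other nodes, of which there are at least $p/2$, has a neighbor in that class. Fix one such neighbor, and give the node either the same value or that value plus $\kappa$, according to a fair bit.

All differences are multiples of $\kappa$, so $a_m\ge a$. The bit records whether the two nodes share a cluster. Here $\delta=\sqrt a$, and there are at least $pK/2$ bits.

*2) Second bound.* Take a maximum matching. Assign distinct multiples of $3\kappa$ as base values to its edges and to the unmatched nodes. According to a fair bit, the two ends of a matched edge either both take its base value, or take that value plus and minus $\kappa/2$. Again $a_m\ge a$. Here $\delta=\sqrt{a/2}$, and there are $\nu K$ bits.

*3) Third bound.* Fix a partition into $d$ connected clusters. Identify the vectors that are constant on its clusters isometrically with $\mathbb R^d$. Choose $D$ with $D^2/(D+2d/L)=b$. Form $\lfloor(K-1)/2\rfloor$ consecutive blocks of $2L+1$ times. The remaining times form the last one or two segments, which have known means.

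In each block, draw $\Delta$ uniformly from the sphere of radius $\sqrt D$ in $\mathbb R^d$, and draw a fair sign $s$. For a known vector $\mu$, the signal is $\mu-\sigma\Delta/(2\sqrt n)$ at the first $L$ times and $\mu+\sigma\Delta/(2\sqrt n)$ at the last $L$ times. At the middle time it is $\mu+s\sigma\Delta/(2\sqrt n)$. Choose all known vectors constant on the clusters, with very large differences between clusters and between blocks and final segments. Then the signal lies in $\Theta(a,b)$ and has the prescribed partition.

Subtract $\mu$ from the averages at each time, multiply by $\sqrt n/\sigma$, and project on $\mathbb R^d$. Let $H$ be the right mean minus the left mean, and let $Y$ be the middle observation. Given $(\Delta,s)$, they are independent, with
$$H\sim\mathcal N(\Delta,2I/L),\qquad Y\sim\mathcal N(s\Delta/2,I).$$
The likelihood of the block is proportional to $\exp\{\langle\Delta,LH+sY\rangle/2\}$. Its average over the sphere increases with $\|LH+sY\|$. So the Bayes rule is the sign of $\langle H,Y\rangle$, and its error is
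$$\mathbb E\,\bar\Phi\Big(\frac{\langle H,\Delta\rangle}{2\|H\|}\Big).$$

Let $H_1$ be the component of $H$ along $\Delta$. Then $\|H\|^2=H_1^2+2V/L$, where $V\sim\chi^2_{d-1}$ is independent of $H_1$. The event $\{H_1\le\sqrt D,\ V\ge d-1\}$ has probability at least a universal $c_0>0$, because this probability is positive for each $d$ and tends to $1/4$. On this event,
$$\frac{\langle H,\Delta\rangle}{\|H\|}\le\Big(\frac{D^2}{D+2(d-1)/L}\Big)^{1/2}\le\sqrt{b+2/L}.$$
Each sign is therefore missed with probability at least $c_0\bar\Phi(\sqrt{b+2}/2)$. ∎

### F. Proofs of Corollaries 1 and 2

In Corollary 1, every finite $a_m$ and every $b_m$ grows linearly in $n$, while the right sides of (C1)–(C4) are $O(\log n)$. The error probability is thus at most $n^{-2}$ for large $n$. The estimator uses only the first $n$ measurements at each node and time, so the Borel–Cantelli lemma applies along $n$.

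For Corollary 2(1), we have $\log(1/\alpha)=o(\log K)$. So (C1) and (C2) eventually hold with $\varepsilon/2$. Condition (C3) follows from $\ell_mb_m\ge8L\log K$, and (C4) follows from $L\to\infty$ and $T\ge K$.

For part 2, recall that $\bar\Phi(x)=e^{-(1+o(1))x^2/2}$ as $x\to\infty$. The largest of
$$pK\,\bar\Phi(\sqrt a/2),\qquad\nu K\,\bar\Phi(\sqrt{a/8}),\qquad K\,\bar\Phi(\sqrt{b+2}/2)$$
then tends to infinity, so the bound in Theorem 2 tends to zero. ∎

### G. Proof of Proposition 1

Let the partition have $d$ clusters. Under the null hypothesis, take a time-constant signal with very large differences between clusters. Choose $x>0$ with $x^2/(x+2d)=\frac14\log(T/\ell)$.

Under the alternative, pick uniformly one of $j_0=\lfloor T/\ell\rfloor-2$ disjoint blocks of $\ell$ times, each having at least $\ell$ times on either side. Add $\sigma\Delta/\sqrt n$ on that block, where $\Delta$ is uniform on $\{\pm\sqrt{x/(\ell d)}\}^d$ in the coordinates of Appendix E. Then $\ell b_m\ge x^2/(x+2d)$ for $m=1,2$, as required.

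The $\chi^2$ divergence of this mixture from the null law is $\{\cosh(x/d)^d-1\}/j_0$. Moreover,
$$d\log\cosh(x/d)\le\min\Big\{x,\frac{x^2}{2d}\Big\}\le\frac{2x^2}{x+2d}=\tfrac12\log(T/\ell).$$
The divergence tends to zero, and hence so does the total variation distance. ∎

### H. Proof of Proposition 2

We split the large cluster $H$ into two connected sets and show that (4) decreases. Number its rows $1,\dots,\sqrt p-1$. Put its first column in $H_+$ and its last column in $H_-$. Among the other nodes, put those in rows congruent to $1$ modulo $4$ in $H_+$, and those in rows congruent to $3$ in $H_-$.

Each of the remaining $(1+o(1))p/2$ nodes is adjacent to both sets. Let $\xi_i\sim\mathcal N(0,1)$ be the standardized average noise at node $i$ over all times. Assign each remaining node to $H_+$ or $H_-$ according to the sign of $\xi_i$. Both sets are connected.

Put $S_\pm=\sum_{i\in H_\pm}\xi_i$. By the law of large numbers,
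$$|H_\pm|=\frac p2+o_P(p),\qquad S_\pm=\pm\frac{p}{2\sqrt{2\pi}}+o_P(p).$$
The split lowers $\mathrm{SSE}/\sigma^2$ by
$$\frac{S_+^2}{|H_+|}+\frac{S_-^2}{|H_-|}-\frac{(S_++S_-)^2}{|H|}=\frac p{2\pi}+o_P(p).$$
For the true model, $\mathrm{SSE}/\sigma^2\sim\chi^2_{npT-20}$. Since $\log(1-x)\le-x$, the last term of (4) falls by at least $p/(4\pi)+o_P(p)$. The other terms rise by at most
$$(p+1)\log\frac{21}{20}+\frac12\log(nTp)\le\frac{3p}{40}+o(p).$$
Because $3/40<1/(4\pi)$, the split model has the smaller criterion with probability tending to one. ∎
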